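# Polynomial-Time Training of Thresholding Networks for Approximate Sparse Recovery in an Unknown Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolding the iterative soft-thresholding algorithm (ISTA) gives a neural network whose weights form a dictionary. Generalization bounds for this network are known, but training it is a nonconvex problem over the orthogonal group. We enlarge the class by thresholding singular values instead of entries, and we learn a network in the larger class by convex optimization. Let the signals follow an arbitrary distribution on the unit ball of $\mathbb R^N$, and let them be measured by an independent $n\times N$ Gaussian matrix. From $2m$ samples, our algorithm computes a network with shared weights in polynomial time. Its expected reconstruction error is at most a constant times the root-mean-square $s$-term approximation error in the best orthonormal basis, plus $O(\sqrt{s\log(2N)/n}+\sqrt{nN/m})$. For signals that are $s$-sparse in an unknown orthonormal basis, $O(s\log N)$ measurements therefore suffice for any fixed accuracy, with no assumption on the supports, signs or magnitudes of the coefficients. The learned weights need not be a basis, and the guarantee is approximate even for exactly sparse signals.

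## 1 Introduction

Compressive sensing recovers a signal from few linear measurements if the signal is sparse in a known basis. Often the basis is unknown, but example signals are available. Behboodi, Rauhut and Schnoor [5] approach this situation by unfolding $L$ steps of ISTA and treating the orthogonal dictionary as the weight matrix of the resulting network. For every bounded distribution of signals, they bound the gap between true and empirical risk by a term of order $\sqrt{(nN+N^2)\log L/m}$.

This result and its extensions [18, 20], surveyed in [11], show that a dictionary with small training error also works on new signals. They do not say how to find one. Efficient algorithms that identify a dictionary assume a random model for the coefficients [3, 19, 22, 23], which gives up the distribution-free setting. The efficient methods that avoid such models lose a factor that grows with the sparsity or polynomially with the number of atoms [6, 17]. This leaves a basic question. Can a decoder be learned in polynomial time, for every distribution of sparse signals, with about as few measurements as a known basis requires?

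We show that the answer is yes for Gaussian measurements and any fixed accuracy $\varepsilon$. If the signals have norm at most one and are $s$-sparse in some orthonormal basis, then

$$n=O\!\left(\frac{s\log N}{\varepsilon^2}\right)\ \text{measurements and}\quad m=O\!\left(\frac{Ns\log N}{\varepsilon^4}\right)\ \text{samples}$$

give expected error $\varepsilon$. To our knowledge, this is the first distribution-free polynomial-time guarantee in which $n$ is nearly linear in $s$. The theorem also covers signals that are only approximately sparse. The learned network belongs to a class that contains the class of [5] but is larger.

The proof rests on two observations. For an orthonormal basis $\phi_1,\dots,\phi_N$, consider the linear map $T(X)=\sum_j\phi_j\phi_j^\top X\phi_j\phi_j^\top$. The number of nonzero coefficients of $x$ is

$$\lim_{\rho\downarrow0}\ x^\top\big(T(xx^\top)+\rho I\big)^{-1}x ,$$

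and this expression is *convex in $T$*. Second, a few semidefinite constraints, which hold for every basis, force $T$ to define a norm with essentially the Gaussian width of the $\ell_1$-norm. We can therefore optimize over all maps satisfying these constraints and decode with the optimizer, without ever finding a basis.

Section 2 introduces the networks. Section 3 shows that empirical risk minimization over the orthogonal group is NP-hard and reviews earlier work. Section 4 states and proves the main result. Section 5 treats further signal models and the limits of the result.

### Notation

We write $\|\cdot\|_{2\to2}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\preceq$ for the semidefinite order. The vector $\operatorname{vec}K$ lists the entries of a matrix $K$ row by row. The standard basis vectors are $e_i$, the orthogonal group is $O(N)$, and $[N]=\{1,\dots,N\}$. The best $s$-term approximation error of a vector $z$ is $\operatorname{err}_s(z)=\min_{|S|\le s}\|z_{S^c}\|_2$.

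Throughout, $1\le n\le N$. A *Gaussian measurement matrix* $A\in\mathbb R^{n\times N}$ has independent $\mathcal N(0,1/n)$ entries. Running time counts arithmetic operations, evaluations of elementary functions and symmetric eigenvalue decompositions.

## 2 Dictionary Learning and Inverse Problems

### 2.1 Learned Iterative Soft-Thresholding

Signals $x$ are drawn from an unknown distribution $\mathcal D$ on the Euclidean unit ball of $\mathbb R^N$; other radii follow by scaling. A decoder $h$ sees only $y=Ax$. Its risk is

$$\mathcal L(h)=\mathbb E_{x\sim\mathcal D}\|h(Ax)-x\|_2 ,$$

and its empirical risk $\hat{\mathcal L}(h)$ is the corresponding average over the training signals.

Let $S_\theta(t)=\operatorname{sign}(t)\max\{|t|-\theta,0\}$ act entrywise, and let $\sigma$ be the projection onto the unit ball. Following the unfolding idea of [14], the network of [5] runs ISTA [12] with a dictionary $\Phi\in O(N)$:

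$$z_0=0,\qquad z_l=S_{\tau\lambda}\big[z_{l-1}+\tau(A\Phi)^\top(y-A\Phi z_{l-1})\big],\qquad h(y)=\sigma(\Phi z_L).\tag{1}$$

Here $\lambda>0$ and $\tau\|A\|_{2\to2}^2\le1$. The class of these decoders, as $\Phi$ varies, is denoted by $\mathcal H_1^L$.

### 2.2 A Variant with Matrix Dictionaries

A *matrix dictionary* is a family $K=(K_1,\dots,K_p)$ of $N\times N$ matrices. For $c\in\mathbb R^p$ put $K(c)=\sum_ac_aK_a$. We call $K$ *admissible* if

$$\sum_aK_aK_a^\top\preceq I,\qquad \sum_aK_a^\top K_a\preceq I,\qquad \|K(c)\|_F\le\|c\|_2\ \text{ for all }c.\tag{2}$$

The codes are now matrices $Z\in\mathbb R^{N\times p}$. The synthesis map and its adjoint are

$$DZ=\sum_aK_aZe_a,\qquad D^*g=(K_1^\top g\,|\cdots|\,K_p^\top g).$$

By the first condition in (2), $DD^*\preceq I$. We will also use the identity $D(xc^\top)=K(c)x$.

Let $\mathrm{SVT}_\theta$ apply $S_\theta$ to the singular values of a matrix. This is the proximal map of $\theta\|\cdot\|_*$ [9, Theorem 2.1]. Our network is

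$$Z_0=0,\qquad Z_l=\mathrm{SVT}_{\tau\lambda}\big[Z_{l-1}+\tau D^*A^\top(y-ADZ_{l-1})\big],\qquad h(y)=\sigma(DZ_L).\tag{3}$$

As in (1), all layers share the same weights.

Every network (1) is of this form. Let $\Phi\in O(N)$ have columns $\phi_j$, and take $K_j=\phi_j\phi_j^\top$. This family is admissible, and

$$D^*g=\Phi\operatorname{diag}(\Phi^\top g),\qquad D(\Phi\operatorname{diag}z)=\Phi z,\qquad \mathrm{SVT}_\theta(\Phi\operatorname{diag}z)=\Phi\operatorname{diag}(S_\theta z).$$

By induction $Z_l=\Phi\operatorname{diag}z_l$, so (1) and (3) define the same decoder.

## 3 Training of Thresholding Networks

### 3.1 Hardness of Empirical Risk Minimization

Dictionary learning with unconstrained atoms is NP-hard [25]. The training problem for (1) is hard as well.

**Proposition 1.** *There is an absolute constant $\varepsilon_0>0$ such that, for every $L\ge1$, it is NP-hard to approximate $\min_{h\in\mathcal H_1^L}\hat{\mathcal L}(h)$ within additive error $\varepsilon_0$. This holds already for $A=I$, $\tau=1$ and $\lambda=0.995$.*

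*Proof.* Take a graph with $m$ vertices, maximum degree three and independence number $\alpha$. Introduce one coordinate for each edge, and $4-\deg(i)$ private coordinates for each vertex $i$. Let $x_i$ equal $1/2$ on the four coordinates belonging to $i$, and zero elsewhere. These are unit vectors. For $i\ne i'$, the product $\langle x_i,x_{i'}\rangle$ is $1/4$ if $i,i'$ are adjacent and $0$ otherwise.

Every layer returns $S_\lambda(\Phi^\top x_i)$. Thus the loss on $x_i$ is $1$ if $\|\Phi^\top x_i\|_\infty\le\lambda$, and it lies in $[\lambda,1]$ otherwise. In the second case, $x_i$ is within distance $0.1$ of some $\pm\phi_j$. The inner product of two such vectors is then within $0.2$ of $\{0,\pm1\}$, so the corresponding vertices form an independent set.

Conversely, the vectors of an independent set extend to an orthonormal basis, and each of them then has loss $\lambda$. The minimum is therefore $1-\alpha/(200m)$. Since $\alpha\ge m/4$, the claim follows from the APX-hardness of independent set in graphs of maximum degree three [1]. ∎

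This rules out accurate minimization of the objective in [5], unless P = NP. We will instead change both the class and the objective, and allow a constant factor in the guarantee.

### 3.2 Guarantees for Dictionary Learning

Distribution-free sample complexity bounds for dictionary learning [15] do not come with efficient algorithms. A square dictionary can be identified efficiently from randomly supported coefficients, for sparsity up to about $\sqrt N$ [22] and, under a Bernoulli–Gaussian model, for linear sparsity [23]. Sum-of-squares methods work under moment conditions on the coefficients [3, 19].

The closest results are those without a model for the coefficients. Bhaskara and Tai [6] compute an approximate sparse factorization, enlarging the dictionary and the sparsity by factors that grow with $s$. Hazan and Ma [17] proposed learning dictionaries improperly through convex relaxations, and we follow this viewpoint. In polynomial time, their code length loses a power of the number of atoms, and many signals are encoded jointly. Both works allow general overcomplete dictionaries, which our theorem does not cover.

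Several of our tools have precedents.

- Linear images of the nuclear norm ball were learned as regularizers by Soh and Chandrasekaran [21], using alternating minimization with local guarantees.
- The convexity of ridge regression in the feature covariance underlies multi-task feature learning [2].
- The formula for the sparsity in Section 1 is a form of the pinching inequality of quantum information theory [16].
- Spectral constraints on flattened moment tensors were combined with matrix concentration by Ma, Shi and Steurer [19], in order to extract individual atoms.
- The passage from Gaussian width to recovery is standard [10, 13], and our training analysis adapts that of matrix exponentiated gradients [27].

The new element is the convex formulation, in which a signal is represented as $K(c)x$ by matrices acting on the signal itself, together with the width bound that makes this representation useful for decoding.

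## 4 Convex Training of Deep Thresholding Networks

We first state the result for orthonormal bases. A more general version appears in Section 4.5.

**Theorem 1.** *There is a deterministic algorithm which, given $n$ and $2m$ vectors in the unit ball of $\mathbb R^N$, returns an admissible matrix dictionary and a threshold $\lambda$ in time polynomial in $N$ and $m$, with the following property.*

*Let the vectors be i.i.d. samples from any distribution $\mathcal D$ on the unit ball. Let $A$ be a Gaussian measurement matrix independent of the signals. Let $h$ be the network (3) with the returned parameters, $\tau=\|A\|_{2\to2}^{-2}$ and any $L\ge N$. Then, for every $s\in[N]$,*

$$\mathbb E\,\mathcal L(h)\le 9\min_{\Phi\in O(N)}\Big(\mathbb E_{x\sim\mathcal D}\operatorname{err}_s(\Phi^\top x)^2\Big)^{1/2}+200\sqrt{\frac{s\log(2N)}{n}}+2\sqrt{\frac{nN}{m}} .\tag{4}$$

*The outer expectation is over the samples and $A$.*

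The algorithm needs neither $s$ nor $A$. The first term in (4) vanishes if the signals are $s$-sparse in some orthonormal basis. The last term is the $\sqrt{nN/m}$ that also appears in [5]. However, (4) bounds the risk of a network that can be computed, whereas [5] bounds the gap between true and empirical risk. We have not optimized the constants.

### 4.1 A Convex Surrogate Loss

We describe a matrix dictionary by the $N^2\times N^2$ matrix

$$C_K=\sum_a\operatorname{vec}K_a\,(\operatorname{vec}K_a)^\top .$$

For a symmetric matrix $C$ of this size, define

$$T_C(X)_{ik}=\sum_{j,l}C_{(i,j),(k,l)}X_{jl},\qquad T_C^*(X)_{jl}=\sum_{i,k}C_{(i,j),(k,l)}X_{ik}.$$

Both expressions are linear in $C$. For $C=C_K$ they equal $\sum_aK_aXK_a^\top$ and $\sum_aK_a^\top XK_a$. Hence $K$ is admissible if and only if $C_K$ lies in the compact convex set

$$\mathcal C=\{C:\ 0\preceq C\preceq I,\ \ T_C(I)\preceq I,\ \ T_C^*(I)\preceq I\}.$$

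Conversely, every $C\in\mathcal C$ equals $C_K$ for the $N^2$ matrices obtained by reshaping the columns of $C^{1/2}$. Note that $\operatorname{tr}C=\operatorname{tr}T_C(I)\le N$ on $\mathcal C$.

For $\rho>0$, the surrogate loss and its mean are

$$q(C,x)=\rho\,x^\top\big(T_C(xx^\top)+\rho I\big)^{-1}x,\qquad \bar q(C)=\mathbb E_{x\sim\mathcal D}\,q(C,x).$$

**Lemma 1.** *Let $\|x\|_2\le1$ and $C=C_K$.*

*(a) We have $0\le q(C,x)\le1$ and*

$$q(C,x)=\min_c\ \|x-K(c)x\|_2^2+\rho\|c\|_2^2 .\tag{5}$$

*(b) The function $q(\cdot,x)$ is convex and smooth on the positive semidefinite matrices. With $w=(T_C(xx^\top)+\rho I)^{-1}x$, its negative gradient at $C$ is*

$$G=\rho\operatorname{vec}(wx^\top)\operatorname{vec}(wx^\top)^\top .$$

*It satisfies $\|G\|_F=\|G\|_{2\to2}\le1/\rho$ and $\operatorname{tr}(CG)\le q(C,x)$.*

*Proof.* Let $M=(K_1x|\cdots|K_px)$ and $\Sigma=T_C(xx^\top)$. Then $Mc=K(c)x$ and $MM^\top=\Sigma$. Identity (5) is the usual formula for the optimal value of ridge regression, and $c=0$ gives $q\le1$.

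For every vector $v$ we have $v^\top\Sigma v=\operatorname{vec}(vx^\top)^\top C\operatorname{vec}(vx^\top)$. Therefore

$$q(C,x)=\rho\max_v\big(2\langle v,x\rangle-v^\top\Sigma v-\rho\|v\|_2^2\big)$$

is a maximum of affine functions of $C$, attained at $v=w$. Differentiating the inverse gives the formula for $G$. Finally, $\|w\|_2\le1/\rho$, and

$$\operatorname{tr}(CG)=\rho\,w^\top\Sigma w\le\rho\,w^\top(\Sigma+\rho I)w=q(C,x).\qquad∎$$

Let $C_\Phi$ correspond to the family $K_j=\phi_j\phi_j^\top$, and let $z=\Phi^\top x$. Then $T_{C_\Phi}(xx^\top)=\Phi\operatorname{diag}(z_j^2)\Phi^\top$, so for every $s$,

$$q(C_\Phi,x)=\sum_j\frac{\rho z_j^2}{z_j^2+\rho}\le\operatorname{err}_s(z)^2+\rho s .\tag{6}$$

The constraints in $\mathcal C$ are essential. The single matrix $K_1=I$ would fit every signal in (5) with $c=1$, but it violates the last condition in (2) by a factor $\sqrt N$.

### 4.2 Bounding the Gaussian Width

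We use two known results.

**Matrix Gaussian series** [26, Theorem 4.1.1]. Let $B_i$ be fixed $d_1\times d_2$ matrices and $g_i$ independent standard Gaussians. Then

$$\mathbb E\Big\|\sum_ig_iB_i\Big\|_{2\to2}\le\sqrt{2v\log(d_1+d_2)},\qquad v=\max\Big\{\Big\|\sum_iB_iB_i^\top\Big\|_{2\to2},\Big\|\sum_iB_i^\top B_i\Big\|_{2\to2}\Big\}.$$

**Gordon's theorem** [13, Theorem 9.21]. Let $V$ be a subset of the unit sphere of $\mathbb R^N$, with Gaussian width $\omega(V)=\mathbb E\sup_{u\in V}\langle g,u\rangle$ for a standard Gaussian vector $g$. Let $A$ be a Gaussian measurement matrix and $\xi>0$. With probability at least $1-e^{-\xi^2/2}$,

$$\sqrt n\inf_{u\in V}\|Au\|_2\ge\frac{n}{\sqrt{n+1}}-\omega(V)-\xi .$$

**Lemma 2.** *If $K$ is admissible and $p\le N^2$, then $\mathbb E\|D^*g\|_{2\to2}\le2\sqrt{\log(2N)}$.*

*Proof.* Write $D^*g=\sum_ig_iB_i$ with $B_i=(K_1^\top e_i|\cdots|K_p^\top e_i)$. Then

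$$\sum_iB_iB_i^\top=\sum_aK_a^\top K_a,\qquad \Big(\sum_iB_i^\top B_i\Big)_{ab}=\operatorname{tr}(K_aK_b^\top).$$

The first matrix is at most $I$ by the second condition in (2). The second is the Gram matrix of the $K_a$, which is at most $I$ by the third condition. Thus $v\le1$, and it remains to note that $N+p\le(2N)^2$. ∎

**Lemma 3.** *Let $K$ be admissible with $p\le N^2$, and let $\rho\ge400\log(2N)/n$. With probability at least $1-e^{-n/200}$, a Gaussian measurement matrix satisfies*

$$\|DZ\|_2\le2\|ADZ\|_2+\sqrt\rho\,\|Z\|_*\qquad\text{for all }Z\in\mathbb R^{N\times p}.\tag{7}$$

*Proof.* Let $V=\{DZ:\|DZ\|_2=1,\ \|Z\|_*\le\rho^{-1/2}\}$. If $V$ is empty, (7) holds for every $A$. Otherwise, since $\langle g,DZ\rangle\le\|D^*g\|_{2\to2}\|Z\|_*$, Lemma 2 gives

$$\omega(V)\le2\sqrt{\log(2N)/\rho}\le\sqrt n/10 .$$

Apply Gordon's theorem with $\xi=\sqrt n/10$, and use $n/\sqrt{n+1}\ge0.7\sqrt n$. With the stated probability, $\|Au\|_2\ge1/2$ for all $u\in V$.

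For any $Z$, either $\|DZ\|_2\le\sqrt\rho\|Z\|_*$ or $DZ/\|DZ\|_2\in V$. In both cases (7) follows. ∎

### 4.3 A Reconstruction Estimate

The next lemma shows that a small surrogate loss makes the network accurate, whether or not $K$ comes from a basis.

**Lemma 4.** *Let $K$ and $\rho$ be as in Lemma 3, and let $t>0$. Let $h$ be the network (3) with a Gaussian measurement matrix $A$ and*

$$\tau=\|A\|_{2\to2}^{-2},\qquad \lambda=\frac{t\sqrt\rho}2,\qquad L\ge\frac{5N}{n\rho}.$$

*Then*

$$\mathbb E_A\,\mathcal L(h)\le t+\sqrt{13\,\bar q(C_K)}+\frac{\bar q(C_K)}t+2e^{-n/200}.$$

*Proof.* The recursion (3) is the proximal gradient method for

$$F(Z)=\tfrac12\|ADZ-y\|_2^2+\lambda\|Z\|_* ,$$

and $\tau\|AD\|^2\le1$. By [4, Lemma 2.3], every matrix $Z$ satisfies

$$2\tau\big(F(Z_l)-F(Z)\big)\le\|Z_{l-1}-Z\|_F^2-\|Z_l-Z\|_F^2 .$$

Taking $Z=Z_{l-1}$ shows that $F(Z_l)$ is nonincreasing. Summing over $l$ for a fixed $Z$ then gives

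$$F(Z_L)\le F(Z)+\frac{\|Z\|_F^2}{2\tau L}.\tag{8}$$

Fix a signal $x$ and let $c$ attain the minimum in (5). Put $Z=xc^\top$ and $u=DZ=K(c)x$. These do not depend on $A$, and $\|Z\|_*=\|Z\|_F\le\|c\|_2$. Further put

$$\hat x=DZ_L,\qquad r=\|A\hat x-y\|_2,\qquad d=\|Au-y\|_2 .$$

Suppose that (7) holds. Applying it to $Z_L-Z$ yields

$$\|\hat x-u\|_2\le2r+2d+\sqrt\rho\,\|Z_L\|_*+\sqrt\rho\,\|c\|_2 .$$

We have $2r\le t+r^2/t$ and $\sqrt\rho=2\lambda/t$. Together with (8), this gives

$$2r+\sqrt\rho\,\|Z_L\|_*\le t+\frac2tF(Z_L)\le t+\frac{d^2}t+\sqrt\rho\,\|c\|_2+\frac{\|c\|_2^2}{t\tau L}.$$

The projection $\sigma$ does not increase the distance to $x$. Hence

$$\|h(y)-x\|_2\le t+\|u-x\|_2+2d+2\sqrt\rho\,\|c\|_2+\frac1t\Big(d^2+\frac{\|A\|_{2\to2}^2}{L}\|c\|_2^2\Big).\tag{9}$$

We now take the expectation over $A$. First, $\mathbb E\,d^2=\|u-x\|_2^2$. Second, $\sqrt n\|A\|_{2\to2}$ has mean at most $\sqrt n+\sqrt N$ and, by the Gaussian Poincaré inequality, variance at most one. Therefore $\mathbb E\|A\|_{2\to2}^2\le5N/n\le\rho L$. The right-hand side of (9) is nonnegative, and its mean is at most

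$$t+3\|u-x\|_2+2\sqrt\rho\,\|c\|_2+\frac{q(C_K,x)}t\ \le\ t+\sqrt{13\,q(C_K,x)}+\frac{q(C_K,x)}t ,$$

by (5) and the Cauchy–Schwarz inequality. When (7) fails, the error is at most $2$. Averaging over $x$ and using Jensen's inequality completes the proof. ∎

### 4.4 Learning the Dictionary

Let $\psi(C)=\operatorname{tr}(C\log C-C)$. For $0\le k\le m$, define the regularized empirical loss

$$J_k(C)=\sum_{i=1}^kq(C,x_i)+\frac2\rho\,\psi(C).$$

Given $\rho$ and samples $x_1,\dots,x_{2m}$, the algorithm has three steps.

1. For $k=0,\dots,m-1$, compute $\tilde C_k\in\mathcal C$ with $J_k(\tilde C_k)\le\min_{\mathcal C}J_k+\rho/m^2$.
2. Put $\hat C=\frac1m\sum_{k=0}^{m-1}\tilde C_k$. Reshape the columns of $\hat C^{1/2}$ into the dictionary $K$.
3. Put $t=\big(\frac1m+\frac1m\sum_{i=m+1}^{2m}q(\hat C,x_i)\big)^{1/2}$ and $\lambda=t\sqrt\rho/2$.

The problems in the first step are convex. The set $\mathcal C$ contains every $C$ with $0\preceq C\preceq I/N$, and hence the Frobenius ball of radius $1/(2N)$ about $I/(2N)$. It lies in the Frobenius ball of radius $\sqrt N$ about zero.

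We also have

$$-N\log(eN)\le\psi(C)\le0\qquad\text{for }C\in\mathcal C.\tag{10}$$

The upper bound holds because all eigenvalues $\mu$ of $C$ lie in $[0,1]$. For the lower bound, sum the tangent inequality $\mu\log\mu-\mu\ge-\mu\log N-1/N$ over the $N^2$ eigenvalues and use $\operatorname{tr}C\le N$. In particular, $|J_k|\le m+2N\log(eN)/\rho$ on $\mathcal C$.

At an interior point of $\mathcal C$, the gradient of $J_k$ is explicit. At any other point, an eigenvector of a tight or violated constraint gives a cutting plane. The ellipsoid method [8, Theorem 2.4] finds a feasible point of accuracy $\delta$ in a number of steps polynomial in the dimension and in the logarithms of $1/\delta$, of the bound on the objective and of the ratio of the two radii. The algorithm therefore runs in time polynomial in $N$, $m$ and $\log(2/\rho)$ for $\rho\le1$.

Although $C$ has about $N^4$ entries, far fewer samples are needed to learn it. Put $Q_\rho=\min_{C\in\mathcal C}\bar q(C)$.

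**Lemma 5.** *For $0<\rho\le1$,*

$$\mathbb E\,\bar q(\hat C)\le2Q_\rho+\frac{5N\log(eN)}{\rho m}.$$

*Proof.* Let $C_k$ minimize $J_k$ on $\mathcal C$, and let $V_k=J_k(C_k)$.

The matrix $C_k$ is positive definite. Otherwise, moving a fraction $\delta$ towards $I/(2N)$ would lower $\psi$ by order $\delta\log(1/\delta)$, while changing the losses by only $O(\delta)$.

Consider the Bregman divergence of $\psi$,

$$H(C,C')=\operatorname{tr}(C\log C-C\log C'-C+C')\ge0 .$$

First-order optimality of $C_k$ and convexity of the losses give

$$J_k(C)\ge V_k+\frac2\rho H(C,C_k)\qquad\text{for all }C\in\mathcal C.\tag{11}$$

For $k<m$, let $G$ be the negative gradient of $q(\cdot,x_{k+1})$ at $C_k$, and put $X=\rho G/2$. By Lemma 1, $0\preceq X\preceq I/2$. Hence $e^X\preceq I+X+X^2\preceq I+\frac32X$.

We now use the inequality $H(C,e^{\log C_k+X})\ge0$, followed by the Golden–Thompson inequality $\operatorname{tr}e^{Y+X}\le\operatorname{tr}(e^Ye^X)$ for symmetric matrices [7, Section IX.3]. They yield

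$$\operatorname{tr}(CX)-H(C,C_k)\le\operatorname{tr}e^{\log C_k+X}-\operatorname{tr}C_k\le\operatorname{tr}\big(C_k(e^X-I)\big)\le\tfrac32\operatorname{tr}(C_kX).$$

Multiply by $2/\rho$ and use Lemma 1 again to obtain

$$\operatorname{tr}\big((C-C_k)G\big)-\frac2\rho H(C,C_k)\le\tfrac12\operatorname{tr}(C_kG)\le\tfrac12q(C_k,x_{k+1}).\tag{12}$$

By convexity, $q(C,x_{k+1})\ge q(C_k,x_{k+1})-\operatorname{tr}((C-C_k)G)$. Adding this to (11) and applying (12), we find

$$V_{k+1}\ge V_k+\tfrac12q(C_k,x_{k+1}).$$

Let $C^\star$ attain $Q_\rho$. Summation over $k$ and (10) give

$$\frac12\sum_{k=0}^{m-1}q(C_k,x_{k+1})\le V_m-V_0\le\sum_{i=1}^mq(C^\star,x_i)+\frac2\rho N\log(eN).$$

Since $C_k$ is independent of $x_{k+1}$, it follows that

$$\frac1m\sum_{k=0}^{m-1}\mathbb E\,\bar q(C_k)\le2Q_\rho+\frac{4N\log(eN)}{\rho m}.\tag{13}$$

It remains to account for the inexact minimization. The function $\mu\log\mu-\mu-\mu^2/2$ is convex on $[0,1]$, so $\psi$ is $1$-strongly convex on $\mathcal C$ in the Frobenius norm. Thus

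$$\frac1\rho\|\tilde C_k-C_k\|_F^2\le J_k(\tilde C_k)-V_k\le\frac\rho{m^2},$$

that is, $\|\tilde C_k-C_k\|_F\le\rho/m$. By Lemma 1, $\bar q$ is convex and $1/\rho$-Lipschitz. Therefore

$$\bar q(\hat C)\le\frac1m\sum_{k=0}^{m-1}\bar q(C_k)+\frac1m .$$

Together with (13) and $\rho\le1$, this proves the lemma. ∎

### 4.5 Main result

We can now compare the learned network with every admissible matrix dictionary.

**Theorem 2.** *Let $\mathcal D$ be any distribution on the unit ball of $\mathbb R^N$, and let $400\log(2N)/n\le\rho\le1$. Run the algorithm of Section 4.4 on $2m$ i.i.d. samples. Let $h$ be the resulting network (3), with an independent Gaussian measurement matrix $A$, step size $\tau=\|A\|_{2\to2}^{-2}$ and depth $L\ge5N/(n\rho)$. Then*

$$\mathbb E\,\mathcal L(h)\le9\sqrt{Q_\rho}+19\sqrt{\frac{N\log(eN)}{\rho m}}+2e^{-n/200}.$$

*Proof.* Condition on the first $m$ samples and write $\beta=\bar q(\hat C)$. The average in step 3 of the algorithm has mean $\beta$. Since $0\le q\le1$, its variance is at most $\beta/m$. By Jensen's inequality,

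$$\mathbb E\,t\le\sqrt\beta+m^{-1/2}.$$

If $\beta>0$, Chebyshev's inequality gives $\mathbb P(t^2<\beta/2)\le4/(m\beta)$. Since $t\ge m^{-1/2}$ always holds,

$$\mathbb E\,\frac\beta t\le\sqrt{2\beta}+4m^{-1/2}.$$

This is also true for $\beta=0$.

Both $K$ and $t$ are independent of $A$, so Lemma 4 applies. The conditional expectation of $\mathcal L(h)$ is therefore at most

$$\big(1+\sqrt{13}+\sqrt2\big)\sqrt\beta+5m^{-1/2}+2e^{-n/200}.$$

Put $\Delta=\sqrt{N\log(eN)/(\rho m)}$, and note that $m^{-1/2}\le\Delta$. Lemma 5 and Jensen's inequality give $\mathbb E\sqrt\beta\le\sqrt{2Q_\rho}+\sqrt5\,\Delta$. The result follows from $1+\sqrt{13}+\sqrt2<6.02$. ∎

*Proof of Theorem 1.* Take $\rho=400\log(2N)/n$. If $\rho>1$, the right-hand side of (4) exceeds $2$, and any network satisfies the bound.

Otherwise, $L\ge N$ meets the depth condition of Theorem 2. By (6), every $\Phi\in O(N)$ satisfies

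$$\sqrt{Q_\rho}\le\big(\mathbb E\operatorname{err}_s(\Phi^\top x)^2\big)^{1/2}+\sqrt{\rho s}.$$

The inequality $2e^{-u}\le u^{-1/2}$ for $u>0$ gives $2e^{-n/200}\le\sqrt\rho$. Moreover,

$$9\sqrt{\rho s}+\sqrt\rho\le200\sqrt{s\log(2N)/n}.$$

Finally, $\log(eN)\le2\log(2N)$ implies $19\Delta\le19\sqrt{nN/(200m)}\le2\sqrt{nN/m}$. ∎

## 5 Thresholding Networks for Sparse Recovery

Theorem 2 applies to any signal model for which $Q_\rho$ is small. The algorithm does not need to be told which model holds.

**Corollary 1.** *In the setting of Theorem 1, the same network satisfies*

$$\mathbb E\,\mathcal L(h)\le9\big(\mathbb E_{x\sim\mathcal D}\,b(x)^2\big)^{1/2}+200\sqrt{\frac{k\log(2N)}n}+2\sqrt{\frac{nN}m}$$

*in each of the following cases.*

*(a) Let $U,V\in\mathbb R^{N\times p}$, with $p$ arbitrary, satisfy $UV^\top=I$ and $\|U\|_{2\to2}\|V\|_{2\to2}\le\kappa$. For $s\ge1$, take $k=\kappa^2s$ and $b(x)=\|U\|_{2\to2}\operatorname{err}_s(V^\top x)$.*

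*(b) Let $N=d^2$ and $\Phi\in O(N)$, and write $x=\Phi\operatorname{vec}X$ with $X\in\mathbb R^{d\times d}$. For $r\in[d]$, take $k=rd$ and let $b(x)$ be the Frobenius distance from $X$ to the matrices of rank at most $r$.*

*Proof.* By the proof of Theorem 1, it suffices to find an admissible $K$ with $q(C_K,x)\le b(x)^2+\rho k$. The size of this family does not matter, because only $C_K\in\mathcal C$ enters $Q_\rho$.

(a) Rescale $U$ and $V$ so that both have norm at most $\sqrt\kappa$; this leaves $b$ unchanged. Let $u_j,v_j$ be their columns, and put $K_j=u_jv_j^\top/\kappa$. Then

$$\sum_jK_jK_j^\top\preceq\frac{UU^\top}\kappa\preceq I,\qquad \sum_jK_j^\top K_j\preceq\frac{VV^\top}\kappa\preceq I,\qquad \|K(c)\|_F=\frac{\|U\operatorname{diag}(c)V^\top\|_F}\kappa\le\|c\|_2 .$$

In (5), let $c$ equal $\kappa$ on the positions of the $s$ largest entries of $|V^\top x|$, and zero elsewhere.

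(b) For $i,j\in[d]$, define $K_{ij}$ by $K_{ij}\Phi\operatorname{vec}X=d^{-1/2}\Phi\operatorname{vec}(e_ie_j^\top X)$. These matrices are orthonormal in the Frobenius inner product, and both sums in (2) equal $I$. In (5), take $c=\sqrt d\operatorname{vec}P$, where $P$ projects onto the top $r$ left singular vectors of $X$. Then $K(c)x=\Phi\operatorname{vec}(PX)$ and $\|c\|_2^2=rd$. ∎

Part (a) covers invertible dictionaries with condition number $\kappa$. It also covers signals with sparse analysis coefficients in a Parseval frame of any size. Part (b) covers low-rank matrices that have undergone an unknown orthogonal transformation of their entries.

**Comparison with the original networks.** Consider (1) with any measurement matrix that has $s$ rows, and any $\Phi$. Suppose that the associated Lasso problem has a unique solution for almost every signal. As $L\to\infty$, the iterates converge to this solution [12], which has at most $s$ nonzero entries [24]. The first term in (4) is thus at most nine times the root-mean-square error of the best such limiting decoder. Our network matches it up to this factor and an additive $\varepsilon$, given $O(\varepsilon^{-2}\log N)$ times as many measurements and $m=O(nN/\varepsilon^2)$ samples.

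**The number of measurements.** At fixed small accuracy, the dependence of $n$ on $s$ is optimal up to the factor $\log N$. Let $s=2n\le N$, and let $x$ be uniform on the unit sphere of an $s$-dimensional subspace $E$. For any $A$, the projection $P$ onto $E\cap\ker A$ has rank at least $n$. The reflection $x\mapsto x-2Px$ preserves both $\mathcal D$ and $Ax$. Hence every decoder has risk at least

$$\mathbb E\|Px\|_2\ge\mathbb E\|Px\|_2^2\ge\tfrac12 .$$

Some condition relating $A$ and $\mathcal D$ is also needed, since the signals $\pm v$ with $v\in\ker A$ are $1$-sparse in a suitable basis.

Finally, the relaxation can be exact in the random models used for dictionary identification. The population minimizer then gives precisely the network (1) with the true dictionary.

**Proposition 2.** *Let $N\ge2$ and $x=\Phi z$ with $\Phi\in O(N)$. Suppose that the law of $z$ is invariant under permutations and sign changes of the coordinates. Put $w_j=z_j/(z_j^2+\rho)$ and $d_j=w_jz_j$. If*

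$$\mathbb E\,d_1^2>2\,\mathbb E\,d_1d_2+\mathbb E\,w_1^2z_2^2 ,$$

*then $C_\Phi$ is the unique minimizer of $\bar q$ on $\mathcal C$. The condition holds for every $\rho>0$ if $z$ has exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$, and $3(s-1)<N-1$.*

*Proof.* Orthogonal conjugation preserves admissibility, so we may take $\Phi=I$. Then $C_\Phi$ is the orthogonal projection onto the diagonal matrices. By Lemma 1, the negative gradient $\bar G$ of $\bar q$ at $C_\Phi$ has entries

$$\bar G_{(i,j),(k,l)}=\rho\,\mathbb E[w_iz_jw_kz_l].$$

By sign symmetry, $\bar G/\rho$ is block diagonal. One block acts on the diagonal matrices and equals $\mathbb E\,dd^\top$. Its eigenvalues are at least $\mathbb E\,d_1^2-\mathbb E\,d_1d_2$. The remaining blocks belong to the pairs $\{(i,j),(j,i)\}$ with $i\ne j$. Their eigenvalues are at most $\mathbb E\,w_1^2z_2^2+\mathbb E\,d_1d_2$.

By the assumption, some $\mu>0$ strictly separates these two groups of eigenvalues of $\bar G$. For $C\in\mathcal C$ with $C\ne C_\Phi$, the constraints $0\preceq C\preceq I$ and $\operatorname{tr}C\le N$ give

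$$\operatorname{tr}(\bar GC)\le\operatorname{tr}\big((\bar G-\mu I)C\big)+\mu N<\operatorname{tr}\big((\bar G-\mu I)C_\Phi\big)+\mu N=\operatorname{tr}(\bar GC_\Phi).$$

Convexity now yields $\bar q(C)>\bar q(C_\Phi)$.

In the stated example, put $\gamma=(1+\rho s)^{-2}$. Then $\mathbb E\,d_1^2=\gamma s/N$, while

$$\mathbb E\,d_1d_2=\mathbb E\,w_1^2z_2^2=\gamma\,\frac{s(s-1)}{N(N-1)}.\qquad∎$$

## 6 Conclusion and Outlook

We have shown that a thresholding network for an unknown orthonormal basis can be trained in polynomial time, for every bounded distribution of signals. For $s$-sparse signals it reaches any fixed accuracy from $O(s\log N)$ Gaussian measurements. The method replaces the orthogonal group by a convex set of matrix dictionaries, each of which obeys essentially the same width bound as a basis.

Three questions remain open.

1. With a known basis, exactly sparse signals can be recovered exactly, whereas (4) retains the term $\sqrt{s\log(2N)/n}$. We do not know whether this term can be removed in polynomial time without assumptions on the coefficients.
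2. Proposition 1 does not exclude an efficient algorithm that attains (4) within the original class $\mathcal H_1^L$.
3. Our convex programs have about $N^4$ variables. Applications to images would need a structured or factored version of the method.
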